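# The Memory Cost of the Cramér–Rao Bound for FIR Systems with Quantized Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much memory a recursive algorithm needs to identify a finite impulse response (FIR) system of order $n$ within a factor $1+\varepsilon$ of the Cramér–Rao bound. The output is quantized by fixed thresholds, and the input is only bounded and persistently exciting. With accurate outputs, least squares attains the bound with $O(n)$ stored numbers, whereas the known efficient algorithms for this quantized problem store an $n\times n$ matrix. An algorithm storing $O(\min\{n/\varepsilon,n^2\})$ numbers on average is constructed from a Fourier sketch of the information matrix. A lower bound is then proved for every quantizer and every recursive algorithm, biased or randomized ones included. At polynomial sample sizes the two bounds, counted in bits, agree up to a logarithm. They agree up to a constant unless $\varepsilon=n^{-1+o(1)}$.

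## 1 Introduction

### 1.1 Background and motivations

Wang, Zhao and Zhang (2023) gave two recursive algorithms for systems observed through a multi-threshold sensor. Both use a gain matrix whose inverse accumulates terms $\beta_l\phi_l\phi_l^T$. In their weighted quasi-Newton projection (WQNP) algorithm the weights $\beta_l$ may be constant. In their information-based identification (IBID) algorithm, $\beta_l$ estimates the Fisher information $\rho_l$ of the $l$-th observation. Under a condition on the noise density, this choice attains the Cramér–Rao (CR) bound without periodicity or independence of the inputs.

For FIR systems the two choices have very different costs. Consecutive regressors are shifts of each other, so $\sum\phi_l\phi_l^T$ is determined by $O(n)$ numbers. This is the basis of fast least squares (Ljung, Morf and Falconer, 1978). Varying weights destroy this structure, and the IBID algorithm keeps about $n^2/2$ numbers.

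Is that matrix necessary, and how much accuracy must be lost if it is not stored?

### 1.2 Related literature

Efficient quantized identification was obtained for periodic inputs by Wang and Yin (2007), and for first-order systems by Zhang, Wang and Zhao (2021). For general orders and inputs, Zhang and Guo (2022) and Li, Shao, Zhang and Zhao (2026) combine a preliminary estimator with an information-weighted correction. The latter work removes both the projection and the density condition of the IBID algorithm. Both store a full matrix. Their two-step design, which goes back to Le Cam's one-step estimator, is also used here.

For independent and identically distributed data, linear memory suffices for efficiency (Polyak and Juditsky, 1992; Frostig et al., 2015). Those results rely on a fixed data distribution. Quadratic memory lower bounds are known for regression with unstructured regressors (Clarkson and Woodruff, 2009; Dagan, Kur and Shamir, 2019; Sharan, Sidford and Valiant, 2019). They do not cover FIR regressors, for which least squares needs only linear memory. Kapralov et al. (2014) sketch Gram matrices in nearly linear space when the rows come from a dictionary of polynomial size, but FIR regressors range over a whole cube. To my knowledge, neither a subquadratic nearly efficient algorithm nor a superlinear lower bound was known for the present problem.

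Three further ideas are borrowed. Sampling with a shared random threshold is coordinated sampling, which Daliri et al. (2024) apply to squared magnitudes to estimate inner products. Counting regular graphs to bound the size of a sketch follows Carlson et al. (2019). The integration by parts in Section 5.4 is the one behind the van Trees inequality (Gill and Levit, 1995).

### 1.3 Main contributions

- A weighted FIR Gram matrix is shown to have an unbiased one-pass sketch with $O(Ln)$ numbers and normalized variance $O(1/L)$, for arbitrary bounded inputs and weights.
- A sketched information-based identification (SIBID) algorithm is built on it. After polynomially many samples, its mean square error is within a factor $1+O(1/L)$ of the CR bound. The constant does not depend on $n$.
- Every algorithm within a factor $1+\varepsilon$ of the bound is shown to need at least a constant times $\min\{n/\varepsilon,n^2\}\log(2+n\varepsilon+1/(n\varepsilon))$ bits. The proof writes a graph into the information matrix through the intermodulation of two tones, then reads the graph from the algorithm's memory.

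Section 2 states the problem. Section 3 gives the algorithm and Section 4 the lower bound. The proofs are collected in Section 5, followed by an example in Section 6 and conclusions in Section 7.

*Notation.* $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the semidefinite order. Constants in $O(\cdot)$, $\lesssim$, $\gtrsim$ and $\asymp$, and those named $c,c_1,\dots$, depend only on the thresholds and on $\sigma,b,\delta$ below, unless stated otherwise.

## 2 Problem formulation

### 2.1 Observation model

The system is
$$y_k=\phi_k^T\theta+d_k,\qquad \phi_k=(u_k,\dots,u_{k-n+1})^T,\qquad k\ge1,$$
with $u_k=0$ for $k\le0$. Fix $m\ge1$ and thresholds $-\infty=C_0<C_1<\dots<C_m<C_{m+1}=\infty$. The sensor reports $q_k=i$ when $C_i<y_k\le C_{i+1}$.

### 2.2 Assumptions

**Assumption 2.1.** $\|\theta\|_1\le b$ for a known $b>0$.

**Assumption 2.2.** The input is deterministic, $|u_k|\le1$, and $\sum_{l\le k}\phi_l\phi_l^T\succeq\delta kI$ for all $k\ge h$. The constant $\delta>0$ is known.

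**Assumption 2.3.** The $d_k$ are independent $N(0,\sigma^2)$ variables with known distribution function $F$.

Assumption 2.2 is the excitation condition of Wang, Zhao and Zhang (2023), with its constants named. Note that $x_k:=\phi_k^T\theta\in[-b,b]$. For $0\le i\le m$ put
$$H_i(x)=F(C_{i+1}-x)-F(C_i-x),\qquad \alpha_i=H_i'/H_i,\qquad \rho=\sum_i\alpha_i^2H_i .$$
The function $\rho$ is positive and analytic. With $\rho_l=\rho(x_l)$, the score, its covariance and the CR bound are
$$S_k=\sum_{l\le k}\phi_l\alpha_{q_l}(x_l),\qquad J_k=\sum_{l\le k}\rho_l\phi_l\phi_l^T,\qquad \Delta_k=J_k^{-1}.$$
Let $\mu=\delta\min_{|x|\le b}\rho(x)$. For $k\ge h$,
$$J_k\succeq\mu kI,\qquad \operatorname{tr}\Delta_k\ge n^2/\operatorname{tr}J_k\gtrsim n/k. \tag{1}$$

### 2.3 Memory and efficiency

A *recursive algorithm* has a state $X_k$ in a prefix-free set of binary strings, with $X_0$ fixed. The state $X_k$ is any measurable function of $k,X_{k-1},u_k,q_k$ and fresh randomness. The estimate $\hat\theta_k$ is a function of $k$ and $X_k$. The input is not known in advance.

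The *memory* up to time $K$ is the supremum of the expected length of $X_k$ over $k\le K$ and all admissible parameters and inputs. The algorithm is *$\varepsilon$-efficient at time $K$* if
$$\mathbb E\|\hat\theta_K-\theta\|^2\le(1+\varepsilon)\operatorname{tr}\Delta_K$$
for all admissible parameters and inputs. The goal is to determine $M(n,\varepsilon,K)$, the infimum of the memory of such algorithms.

## 3 The SIBID algorithm

### 3.1 Algorithm design

**The sketch.** For real weights $w=(w_l)$ let $J_k(w)=\sum_{l\le k}w_l\phi_l\phi_l^T$. Divide time into blocks, where block $B$ consists of the times $(B-1)n<l\le Bn$. Put $N=2n$. Attach to block $B$ two vectors indexed by $j=0,\dots,N-1$:
$$\mathsf v_j=u_{(B-2)n+1+j},\qquad \mathsf w_j=\begin{cases}w_{(B-2)n+1+j},&j\ge n,\\0,&j<n.\end{cases}$$
Let $\zeta=e^{2\pi\sqrt{-1}/N}$ and $\hat{\mathsf v}_p=N^{-1}\sum_j\mathsf v_j\zeta^{-pj}$, and define $\hat{\mathsf w}$ likewise. Indices are taken modulo $N$. Fourier inversion gives
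$$\sum_j\mathsf w_j\mathsf v_{j-i}\mathsf v_{j-i'}=N^2(ZTZ^*)_{ii'},\qquad T_{pp'}=\hat{\mathsf v}_p\,\overline{\hat{\mathsf v}_{p'}}\,\hat{\mathsf w}_{p'-p}, \tag{2}$$
where $Z=(N^{-1/2}\zeta^{-ip})_{i,p}$ is unitary. The corner $0\le i,i'<n$ of (2) is the contribution of the block to $J_k(w)$.

Give $\hat{\mathsf v}_p$ and $\hat{\mathsf w}_r$ the respective priorities
$$a_p=|\hat{\mathsf v}_p|^2+\frac1N,\qquad a'_r=\sum_p|\hat{\mathsf v}_p|^2|\hat{\mathsf v}_{p+r}|^2+\frac1N .$$
Both depend on the input alone. Each block draws one independent uniform variable $\xi_B\in(0,1)$.

Fix $L\ge1$. At a time $k$ divisible by $n$, put $\tau_k=k/(Ln^2)$. A coefficient of block $B$ is *kept* if its priority exceeds $\tau_k\xi_B$. It is stored with its indices, its priority and $\xi_B$. Since $\tau_k$ increases, a deleted coefficient is never needed again.

The three factors of $T_{pp'}$ are all kept with probability
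$$\pi_{pp'}=\min\{1,\ a_p/\tau_k,\ a_{p'}/\tau_k,\ a'_{p'-p}/\tau_k\}.$$
Set $\hat T_{pp'}=T_{pp'}/\pi_{pp'}$ in that case, and $\hat T_{pp'}=0$ otherwise. The sketch $\hat J_k(w)$ is the sum over blocks of the corners of $N^2Z\hat TZ^*$. It is represented by the list of kept coefficients.

**Proposition 1.** *Let $|u_l|\le1$ and $n\mid k$. The expected number of kept coefficients is at most $4Ln$. The matrix $\hat J_k(w)$ is real, symmetric and linear in $w$. With $\mathbb E_\xi$ denoting expectation over the $\xi_B$,*
$$\mathbb E_\xi\hat J_k(w)=J_k(w),\qquad \mathbb E_\xi\|\hat J_k(w)-J_k(w)\|_F^2\le\frac{24nk}{L}\sum_{l\le k}w_l^2 .$$

The proof is in Section 5.1. The value $L=\infty$ will mean that $\hat J_k(w)=J_k(w)$ is stored in full.

**The estimator.** The sketch is accurate only in Frobenius norm, so it must be applied to vectors whose variance is small in every direction. The algorithm therefore expands the score around an *anchor* $\vartheta$ with this property. The anchor comes from unweighted least squares, which needs only linear memory.

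Let $G(x)=\sum_iiH_i(x)$ on $[-b,b]$, continued affinely to a $C^1$ function on $\mathbb R$. On that interval $G'(x)=\sum_{i=1}^mF'(C_i-x)$. Hence $G'$ is Lipschitz and $0<\underline g\le G'\le\overline g$ for constants $\underline g,\overline g$. Put $\gamma=2/\underline g$ and $\lambda=2\gamma^2\overline g^2n$. For symmetric $A$, let $[A]_s$ be obtained by raising all eigenvalues below $s$ to $s$.

**Algorithm 1 (SIBID).** Start from $\bar\theta_0=z_0=\vartheta=U=0$ and $R_0=\lambda I$.

1. *Preliminary estimation, at every $k$.* With $\bar x_k=\phi_k^T\bar\theta_{k-1}$ and $s_k=q_k-G(\bar x_k)$, set
$$R_k=R_{k-1}+\phi_k\phi_k^T,\qquad \bar\theta_k=\bar\theta_{k-1}+\gamma R_k^{-1}\phi_ks_k,\qquad z_k=z_{k-1}+\phi_k\Big(\bar x_k+\frac{s_k}{G'(\bar x_k)}\Big).$$
2. *Score and sketch, when $n\mid k$.* For each $l$ in the block just ended, let $\hat x_l$ be $\phi_l^T\vartheta$ clipped to $[-b-1,b+1]$. Add $\phi_l\alpha_{q_l}(\hat x_l)$ to $U$, and put $\beta_l=\rho(\hat x_l)$. Update the sketch $\hat J_k(\beta)$.
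3. *Change of anchor, when $k=2^jn$, $j\ge0$.* With $\vartheta^+=R_k^{-1}z_k$, replace $U$ by $U-\hat J_k(\beta)(\vartheta^+-\vartheta)$, and then $\vartheta$ by $\vartheta^+$.
4. *Estimate, on request.* When $n\mid k$,
$$\hat\theta_k=\vartheta+[\hat J_k(\beta)]_{\mu k}^{-1}\,U .$$
At other times, report the estimate of the last block end.

The recursion for $\bar\theta_k$ is the WQNP algorithm with constant weights, with the affine continuation in place of its projection. The weights $\alpha_i$ and $\beta_l$ are those of the IBID algorithm, evaluated at the anchor.

### 3.2 Convergence properties

**Theorem 3.1.** *Under Assumptions 2.1–2.3 there is a constant $c_1$ such that, for all $1\le L\le\infty$ and $k\ge2(n+h)$,*
$$\mathbb E\|\hat\theta_k-\theta\|^2\le\Big(1+\frac{c_1}{L}+\frac{c_1(nh\log 2k)^{c_1}}{\sqrt k}\Big)\operatorname{tr}\Delta_k .$$

The proof is in Section 5.2. Numbers of logarithmic length suffice, which gives the following bound.

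**Theorem 3.2.** *Under Assumptions 2.1–2.3 there is a constant $c_2$ such that, for $0<\varepsilon\le1/2$ and $K\ge(nh/\varepsilon)^{c_2}$,*
$$M(n,\varepsilon,K)\lesssim\min\{n/\varepsilon,\ n^2\}\log K .$$

The proof is in Section 5.3.

**Remark 3.1.** No large matrix is needed as work space when $L<\infty$. Products of $R_k$ or $\hat J_k(\beta)$ with a vector use $O(n)$ additional numbers. The inverses can then be applied to any accuracy through Chebyshev expansions of $1/\max(x,s)$. In exact arithmetic, with $L\le n$ and the fast gain recursion of Ljung, Morf and Falconer (1978), Steps 1 and 2 cost $O(n)$ amortized operations per sample. Step 3 occurs only $O(\log k)$ times.

## 4 Memory lower bound

The next result applies to every algorithm of Section 2.3. Its conditions on $\delta$ and $h$ serve only to make the inputs in the proof admissible.

**Theorem 4.1.** *Let $\delta\le1/8$ and $h\ge20n$. For every sensor and every $b>0$ there are constants $n_0$ and $\varepsilon_0>0$ such that, for $n\ge n_0$, $0<\varepsilon\le\varepsilon_0$ and $K\ge(n/\varepsilon)^6$,*
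$$M(n,\varepsilon,K)\gtrsim\min\{n/\varepsilon,\ n^2\}\,\log\Big(2+n\varepsilon+\frac1{n\varepsilon}\Big).$$

The proof is in Section 5.4. If $|\log(n\varepsilon)|\ge\eta\log n$ for a fixed $\eta>0$, the logarithm above is comparable to $\log(n/\varepsilon)$. Theorems 3.2 and 4.1 therefore match.

**Corollary 4.1.** *Let $\delta\le1/8$, $h=20n$ and $K=\lceil(n/\varepsilon)^A\rceil$, with $A$ a sufficiently large constant. Let $n\ge n_0$, $\varepsilon\le\varepsilon_0$ and $|\log(n\varepsilon)|\ge\eta\log n$. Then, with constants depending also on $A$ and $\eta$,*
$$M(n,\varepsilon,K)\asymp\min\{n/\varepsilon,\ n^2\}\,\log(n/\varepsilon).$$

**Remark 4.1.** If $y_k$ itself is observed, least squares equals its CR bound while storing $O(n)$ numbers. The extra factor $\min\{1/\varepsilon,n\}$ is thus caused by quantization. The full matrix of the IBID algorithm has essentially the right size when $\varepsilon\lesssim1/n$, and is unnecessary when $\varepsilon\gg1/n$.

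## 5 Proofs of the main results

### 5.1 Proof of Proposition 1

By Parseval's identity, $\sum_p|\hat{\mathsf v}_p|^2\le1$. The priorities of a block therefore sum to at most 4. There are $k/n$ blocks, so the expected count is at most $4k/(n\tau_k)=4Ln$.

Linearity and unbiasedness follow from the definition. The priorities are even functions of the frequency. Hence $\hat T$ is Hermitian and $\hat T_{-p,-p'}=\overline{\hat T_{pp'}}$, which makes the sketch real and symmetric.

For one block,
$$\mathbb E_\xi\|\hat T-T\|_F^2=\sum_{p,p'}|T_{pp'}|^2\Big(\frac1{\pi_{pp'}}-1\Big)\le\tau_k\sum_{p,p'}|T_{pp'}|^2\Big(\frac1{a_p}+\frac1{a_{p'}}+\frac1{a'_{p'-p}}\Big).$$
Each of the three sums is at most $\sum_r|\hat{\mathsf w}_r|^2=\|\mathsf w\|^2/N$. For the first two, cancel one input factor and sum the other. For the third, sum first over the pairs with $p'-p=r$.

The block errors are independent and centered, and taking a corner does not increase the Frobenius norm. The total variance is therefore at most $3N^3\tau_k\sum_lw_l^2=24nkL^{-1}\sum_lw_l^2$. ∎

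### 5.2 Proof of Theorem 3.1

First let $k\ge2h$ be a multiple of $n$. All times below are at most $k$.

Write $Y=O_*(a)$ if, for each $p<\infty$, the $L^p$ norm of $(\mathbb E_\xi\|Y\|_F^2)^{1/2}$ is at most $c_p(nh\log2k)^ca$, with $c$ independent of $p$. These bounds can be added. They can be multiplied when one factor does not depend on $\xi$ or has a deterministic bound. By Burkholder's inequality, a sum of martingale differences that do not depend on $\xi$ and are $O_*(l^{-1/2})$ is $O_*(1)$. Note that $\bar\theta_l$, $z_l$, $\beta_l$ and the anchors do not depend on $\xi$.

Put $e_l=q_l-G(x_l)$. These variables are independent and centered, and $|e_l|\le m$.

**Lemma 5.1.** $\bar\theta_l-\theta=O_*(l^{-1/2})$.

*Proof.* Let $V_l=(\bar\theta_l-\theta)^TR_l(\bar\theta_l-\theta)$ and $t_l=\bar x_l-x_l$. Then $s_l=e_l-g_lt_l$ for some $g_l\in[\underline g,\overline g]$. Since $\phi_l^TR_l^{-1}\phi_l\le n/\lambda$,
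$$\begin{aligned}V_l&=V_{l-1}+t_l^2+2\gamma t_ls_l+\gamma^2s_l^2\,\phi_l^TR_l^{-1}\phi_l\\&\le V_{l-1}+(2\gamma t_le_l-2t_l^2)+2\gamma^2m^2\,\phi_l^TR_l^{-1}\phi_l .\end{aligned}\tag{3}$$
We have $V_0\lesssim n$ and $\sum_{i\le l}\phi_i^TR_i^{-1}\phi_i\le\log\det(R_l/\lambda)\lesssim n\log2l$. Hoeffding's lemma, applied conditionally, gives
$$\mathbb E\exp\Big((\gamma m)^{-2}\sum_{i\le l}(2\gamma t_ie_i-2t_i^2)\Big)\le1 .$$
Thus $V_l=O_*(1)$. The claim follows from $\|R_l^{-1}\|\lesssim h/l$. ∎

**Lemma 5.2.** *Let $\chi_l=R_l^{-1}\sum_{i\le l}\phi_ie_i/G'(x_i)$. Then $\chi_l=O_*(l^{-1/2})$, and*
$$R_l^{-1}z_l-\theta=\chi_l+O_*(1/l),\qquad \mathbb E\chi_l\chi_l^T\preceq(m/\underline g)^2R_l^{-1},\qquad \mathbb E\chi_lS_k^T=I-\lambda R_l^{-1}.$$

*Proof.* The size of $\chi_l$ follows from Burkholder's inequality. Since $G'$ is Lipschitz and bounded below,
$$\bar x_i+\frac{s_i}{G'(\bar x_i)}=x_i+\frac{e_i}{G'(x_i)}+e_i\Big(\frac1{G'(\bar x_i)}-\frac1{G'(x_i)}\Big)+O(t_i^2).$$
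By Lemma 5.1, the third term is a martingale difference of size $O_*(i^{-1/2})$ and the fourth is $O_*(1/i)$. Multiplying by $\phi_i$ and summing gives $z_l=(R_l-\lambda I)\theta+R_l\chi_l+O_*(1)$. This proves the expansion.

The two moment statements follow from independence, together with $\mathbb E[e_i\alpha_{q_i}(x_i)]=\sum_jjH_j'(x_i)=G'(x_i)$. ∎

**Part I: The stored score.** Let $k_j=2^jn$, and let $j_*$ be the last index with $k_j\le k$. Let $\vartheta^{(j)}$ be the anchor computed at time $k_j$, with $\vartheta^{(-1)}=0$. Put $D_0=\chi_{k_0}$ and $D_j=\chi_{k_j}-\chi_{k_{j-1}}$ for $j\ge1$. By Lemma 5.2,
$$\vartheta^{(j)}-\vartheta^{(j-1)}=D_j+O_*(1/k_j),\qquad D_j=O_*(k_j^{-1/2}),\qquad \mathbb E D_jS_k^T=O_*(1/k_j). \tag{4}$$
The case $j=0$ is included because $k_0=n$ and $O_*$ absorbs powers of $n$.

Let $\vartheta_l$ be the anchor used for sample $l$. It depends only on earlier observations, and $\vartheta_l-\theta=O_*(l^{-1/2})$. Hence $\beta_l-\rho_l=O_*(l^{-1/2})$.

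For $n\mid l$, define $E_l=\hat J_l(\rho)-J_l$, where the sketch has the true weights $(\rho_i)$ and the same $\xi$. The matrix $E_l$ is a function of $\xi$ alone. Apply Proposition 1 to the weights $\rho$ and, conditionally on the noise, to $\beta-\rho$. Using also $\|J_l(w)\|_F\le n\sum_i|w_i|$, we obtain
$$\mathbb E\|E_l\|_F^2\lesssim nl^2/L,\qquad \hat J_l(\beta)-\hat J_l(\rho)=O_*(\sqrt l). \tag{5}$$

With $r_l=\phi_l^T(\vartheta_l-\theta)$,
$$\alpha_{q_l}(\hat x_l)=\alpha_{q_l}(x_l)-\rho_lr_l+\big(\alpha'_{q_l}(x_l)+\rho_l\big)r_l+O(r_l^2).$$
This is Taylor's formula when $|r_l|\le1$, and follows from clipping otherwise. The third term is a martingale difference, because $\mathbb E\alpha'_{q_l}(x_l)=-\rho_l$. So Step 2 adds to $U$ a total of
$$S_k-\sum_{l\le k}\rho_l\phi_l\phi_l^T(\vartheta_l-\theta)+O_*(1).$$
Summation by parts turns this into
$$S_k-J_k(\vartheta^{(j_*)}-\theta)+\sum_{j=0}^{j_*}J_{k_j}(\vartheta^{(j)}-\vartheta^{(j-1)})+O_*(1).$$
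Step 3 subtracts the last sum with $\hat J_{k_j}(\beta)$ in place of $J_{k_j}$. By (4), (5) and Lemma 5.2, at time $k$,
$$U=J_kv-\sum_jE_{k_j}D_j+O_*(1),\qquad v:=\Delta_kS_k-\chi_{k_{j_*}}. \tag{6}$$

**Part II: The estimation error.** Put $\Gamma=[\hat J_k(\beta)]_{\mu k}$ and $\Gamma_0=[\hat J_k(\rho)]_{\mu k}$. The map $[\cdot]_{\mu k}$ is the Frobenius projection onto the convex set $\{A\succeq\mu kI\}$, which contains $J_k$. Hence
$$\|\Gamma_0-J_k\|_F\le\|E_k\|_F,\qquad \Gamma-\Gamma_0=O_*(\sqrt k),\qquad \|\Gamma^{-1}\|,\|\Gamma_0^{-1}\|\le\frac1{\mu k}.$$
Since $v=O_*(k^{-1/2})$, substituting (6) into Step 4 gives
$$\hat\theta_k-\theta=\Delta_kS_k+\Gamma^{-1}Y+O_*(1/k),\qquad Y:=(J_k-\Gamma_0)v-\sum_jE_{k_j}D_j. \tag{7}$$
Here $Y=O_*(\sqrt k)$. A sharper second moment bound is also needed.

Each term of $Y$ has the form $Ay$, with $A$ a function of $\xi$ and $y$ a function of the noise. Therefore $\mathbb E\|Ay\|^2\le\mathbb E\|A\|_F^2\,\|\mathbb Eyy^T\|$. By (1) and Lemma 5.2, $\|\mathbb Evv^T\|\lesssim1/k$. Likewise $\|\mathbb ED_jD_j^T\|\lesssim1/k_j$ when $j\ge1$ and $k_{j-1}\ge h$. The remaining indices contribute $O_*(1)$. Minkowski's inequality and (5) give
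$$(\mathbb E\|Y\|^2)^{1/2}\lesssim\sqrt{nk/L}+\sum_j\sqrt{nk_j/L}+O_*(1).$$
The sum is geometric, so
$$\mathbb E\|\Gamma^{-1}Y\|^2\lesssim\frac n{Lk}+O_*(k^{-2}). \tag{8}$$

**Part III: The cross term.** The Cauchy–Schwarz inequality alone would leave a relative excess $L^{-1/2}$. In fact the two main terms of (7) are almost uncorrelated.

By Lemma 5.2, $\mathbb EvS_k^T=\lambda R_{k_{j_*}}^{-1}=O_*(1/k)$. Together with (4) and (5), this yields $\mathbb E[YS_k^T\mid\xi]=O_*(1)$. Since $\Gamma_0$ is a function of $\xi$,
$$\mathbb E\langle\Delta_kS_k,\Gamma_0^{-1}Y\rangle=\mathbb E\operatorname{tr}\big(\Delta_k\Gamma_0^{-1}\mathbb E[YS_k^T\mid\xi]\big)=O_*(k^{-2}).$$
Replacing $\Gamma_0$ by $\Gamma$ changes this by at most
$$(\mu k)^{-2}\,\mathbb E\Big[\|\Delta_kS_k\|\,(\mathbb E_\xi\|\Gamma-\Gamma_0\|_F^2)^{1/2}(\mathbb E_\xi\|Y\|^2)^{1/2}\Big]=O_*(k^{-3/2}).$$
Now (7) and (8) give
$$\mathbb E\|\hat\theta_k-\theta\|^2\le\operatorname{tr}\Delta_k+O\big(n/(Lk)\big)+O_*(k^{-3/2}),$$
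and (1) gives the theorem when $n\mid k$.

For general $k\ge2(n+h)$, use $k'=n\lfloor k/n\rfloor\ge\max(2h,k/2)$ and
$$\operatorname{tr}(\Delta_{k'}-\Delta_k)=\operatorname{tr}\big(\Delta_{k'}(J_k-J_{k'})\Delta_k\big)\lesssim n^2/k^2 .\qquad∎$$

### 5.3 Proof of Theorem 3.2

Take $L=\lceil3c_1/\varepsilon\rceil$ if this is at most $n$, and $L=\infty$ otherwise. For large $c_2$, Theorem 3.1 bounds the relative excess at time $K$ by $2\varepsilon/3$.

With indices starting at zero,
$$(R_k)_{i+1,j+1}=(R_k)_{ij}-u_{k-i}u_{k-j}.$$
Thus $R_k$ is determined by its first row and $\phi_k$. The algorithm stores that row, the four vectors $\bar\theta,z,\vartheta,U$, the last $2n$ inputs, the last $n$ observations, and the sketch. This is $O(\min\{n/\varepsilon,n^2\})$ numbers in expectation.

Round every stored number to a multiple of $K^{-D}$, for a large constant $D$. Compare this run with the exact run on the same observations and the same $\xi$. The exponents $O(1)$ below do not depend on $D$.

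In (3), $2\gamma t_le_l-2t_l^2\le\gamma^2m^2/2$. Hence $\bar\theta_l$ is deterministically bounded by $K^{O(1)}$. So are all other stored numbers and the estimate, whichever coefficients are kept, because priorities are at least $1/N$.

Apply the calculation in (3) to the difference of two preliminary estimates. The noise cancels, and the update is seen to be nonexpansive from the $R_{l-1}$-norm to the $R_l$-norm. By induction, rounding errors in $\bar\theta_l$ merely add up, to at most $K^{O(1)-D}$.

All other quantities are obtained from the data and the $\bar\theta_l$ by a bounded number of successive summations and $K^{O(1)}$-Lipschitz maps. The two estimates therefore differ by at most $K^{O(1)-D}$, provided both runs keep the same coefficients.

There are $O(K^2)$ keep-or-delete comparisons. Each can differ only if $\xi_B$ lies in a fixed interval of length $K^{O(1)-D}$. On that event both estimates are still bounded by $K^{O(1)}$. For large $D$, the mean square error thus changes by $O(K^{-3})$, which is at most $\varepsilon\operatorname{tr}\Delta_K/3$. Each number now occupies $O(\log K)$ bits, and a header giving the list length makes the code prefix-free. ∎

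### 5.4 Proof of Theorem 4.1

The following lemma says that every quantizer couples two tones.

**Lemma 5.3.** *Let $\psi,\psi'$ be independent uniform angles, and put*
$$\kappa(s)=\mathbb E\big[\rho\big(s(\cos\psi+\cos\psi')\big)\cos\psi\cos\psi'\big].$$
*There is $a\in(0,1]$ with $\kappa(ab/4)\ne0$.*

*Proof.* As $x\to\infty$, we have $H_m\to1$ and $H_m'\to0$. For $i<m$, the Cauchy–Schwarz inequality gives
$$H_i'(x)^2/H_i(x)\le\sigma^{-4}\,\mathbb E\big[d_1^2\,1\{C_i<x+d_1\le C_{i+1}\}\big]\to0 .$$
The case $x\to-\infty$ is symmetric. So $\rho$ is positive and tends to zero at both ends. Its even part is then a nonconstant analytic function, and $\rho^{(j)}(0)\ne0$ for some even $j\ge2$.

The coefficient of $s^j$ in $\kappa$ is $\rho^{(j)}(0)/j!$ times
$$\sum_{i\text{ odd}}\binom ji\,\mathbb E\cos^{i+1}\psi\ \mathbb E\cos^{j-i+1}\psi'>0 .$$
Hence $\kappa$ does not vanish identically on any interval $(0,s_0)$. ∎

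Fix this $a$. Let $\kappa_n$ be the same average at $s=ab/4$, with $\psi,\psi'$ uniform on the multiples of $2\pi/n$. By convergence of Riemann sums, $|\kappa_n|\gtrsim1$ for $n\ge n_0$.

**Part I: A random weighted graph.** Let $c_*\in(0,1]$ be a small constant, fixed in Part IV, and take $\varepsilon_0\le c_*/2$. Put $\nu_0=\lfloor(n-1)/4\rfloor$. Choose integers $d,g,Q$ as follows:

- If $c_*/\varepsilon\le\nu_0/2$, take $d=\lfloor c_*/\varepsilon\rfloor$, $g=\lfloor\nu_0/d\rfloor$ and $Q=1$.
- Otherwise take $d=\lfloor\nu_0/2\rfloor$, $g=2$ and $Q=\lfloor\sqrt{c_*/(\varepsilon d)}\rfloor$.

With $\nu=dg$, in both cases
$$\nu_0/2\le\nu\le\nu_0,\qquad gQ\ge2,\qquad \varepsilon dQ^2\le c_*. \tag{9}$$
Until $c_*$ is fixed, no implied constant depends on it.

Let $W$ be a $\nu\times\nu$ matrix made of $d^2$ independent $g\times g$ blocks. Each block is a uniform permutation matrix whose ones are replaced by independent uniform labels in $\{1,\dots,Q\}$. Every row and column of $W$ has $d$ nonzero entries. Since $g!\ge g^{g/2}$, its entropy in bits satisfies
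$$\mathsf H(W)=d^2\log_2g!+\nu d\log_2Q\ge\tfrac12\nu d\log_2(gQ). \tag{10}$$

**Part II: Writing the graph into the information matrix.** Put $K_1=\lfloor K/3\rfloor$. For $1\le k\le K_1$ and $k>2K_1$, let the input follow a fixed $\pm1$ maximal-length sequence of period $N_0\in[2n,4n]$. Its periodic autocorrelation is $-1$ at every nonzero lag. One period of regressors therefore has Gram matrix $(N_0+1)I-\mathbf 1\mathbf 1^T$, whose eigenvalues lie in $[N_0/2,2N_0]$.

A stretch of length $t\ge20n$ thus contributes at least $\frac12(t-5n)I\succeq\frac38tI$. It follows that Assumption 2.2 holds with $\delta=1/8$ and $h=20n$, whatever bounded input is used on $(K_1,2K_1]$.

Let $\ell=\lfloor K_1/(n^2\nu dQ)\rfloor$, which is at least 1. For each nonzero entry $W_{pp'}$, and each of the $n^2$ pairs $\psi,\psi'$ of multiples of $2\pi/n$, form the segment
$$\frac a2\Big[\cos\Big(\frac{2\pi pt}n+\psi\Big)+\cos\Big(\frac{2\pi(\nu+p')t}n+\psi'\Big)\Big],\qquad t=1,\dots,\ell W_{pp'}.$$
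Concatenate these segments on $(K_1,2K_1]$ and fill the remainder with zeros.

For $1\le p\le2\nu<n/2$, let $\mathbf c_p$ and $\mathbf s_p$ have the entries $\sqrt{2/n}\cos(2\pi pi/n)$ and $\sqrt{2/n}\sin(2\pi pi/n)$, $0\le i<n$. These vectors are orthonormal. Let $\Pi_p$ be the projector onto the span of $\mathbf c_p,\mathbf s_p$. A regressor lying inside a segment equals
$$a\sqrt{n/8}\,\big(\mathbf c_p\cos\Psi+\mathbf s_p\sin\Psi+\mathbf c_{\nu+p'}\cos\Psi'+\mathbf s_{\nu+p'}\sin\Psi'\big),$$
where $\Psi,\Psi'$ are the current phases. For fixed $t$, they run once over the phase grid as $\psi,\psi'$ do.

Let $\theta^\circ=(b/2,0,\dots,0)^T$, and let $\Lambda_{pp'}$ be the grid average of $\rho(\phi^T\theta^\circ)\phi\phi^T$ over these regressors. Then
$$0\preceq\Lambda_{pp'}\preceq O(n)(\Pi_p+\Pi_{\nu+p'}),\qquad \mathbf c_p^T\Lambda_{pp'}\mathbf c_{\nu+p'}=a^2n\kappa_n/8 .$$
For every other pair $(r,r')$ we have $\mathbf c_p^T\Lambda_{rr'}\mathbf c_{\nu+p'}=0$.

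Let $J$ be the information matrix at time $K$ and parameter $\theta^\circ$. It is a function of $W$. With $K_2=2K_1+n$,
$$J=J^0+n^2\ell\sum_{p,p'}W_{pp'}\Lambda_{pp'}+E,\qquad \|E\|_F\lesssim n^6\le\varepsilon K .$$
Here $J^0$ comes from the times outside $(K_1,K_2]$ and does not depend on $W$. The term $E$ accounts for the $O(n^5)$ regressors that cross a junction.

By the row and column counts of $W$, the middle term has norm $O(n^3\ell dQ)=O(K)$. Hence there are constants $c_3,c_4>0$ with
$$c_3KI\preceq J\preceq c_4KI. \tag{11}$$
Moreover,
$$\mathbf c_p^T(J-J^0-E)\mathbf c_{\nu+p'}=\omega W_{pp'},\qquad \omega:=\frac{a^2n^3\ell\kappa_n}8,\qquad |\omega|\gtrsim\frac K{dQ}. \tag{12}$$

**Part III: An efficient algorithm remembers $J$.** Draw $\theta$ independently of $W$ from the density
$$\varpi(\theta)=\prod_i\frac1t\cos^2\frac{\pi(\theta_i-\theta_i^\circ)}{2t},\qquad |\theta_i-\theta^\circ_i|\le t:=\frac{b\varepsilon}{2n}.$$
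On its support, $\|\theta\|_1\le b$ and $|\phi_l^T(\theta-\theta^\circ)|\le b\varepsilon/2$. Since $\log\rho$ is Lipschitz on $[-b,b]$, the information matrix $J_K$ at $\theta$ lies between $e^{-O(\varepsilon)}J$ and $e^{O(\varepsilon)}J$. The Fisher information of $\varpi$ is $\pi^2t^{-2}I\preceq O(\varepsilon)J$.

Let $\Xi=S_K+\nabla\log\varpi(\theta)$. The density vanishes on the boundary of its support, so integration by parts gives
$$\mathbb E[(\hat\theta_K-\theta)\Xi^T\mid W]=I .$$
The two summands of $\Xi$ are uncorrelated, so $\mathbb E[\Xi\Xi^T\mid W]\preceq(1+O(\varepsilon))J$.

Suppose the algorithm is $\varepsilon$-efficient, and put $\mathcal R=\hat\theta_K-\theta-J^{-1}\Xi$. Expanding the square and using (11),
$$\mathbb E[\|\mathcal R\|^2\mid W]\le\big[(1+O(\varepsilon))-2+(1+O(\varepsilon))\big]\operatorname{tr}J^{-1}\lesssim\varepsilon n/K. \tag{13}$$

Let $X=X_{K_2}$ be the state at time $K_2$. Let $S'=S_K-S_{K_2}$, and let $J'$ be its covariance given $\theta$. The regressors after $K_2$ belong to the fixed maximal-length sequence. So $J'$ does not depend on $W$, and $J'\succeq cKI$. Define
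$$A=\mathbb E[\hat\theta_KS'^T\mid X,\theta]\,J'^{-1}.$$
This matrix is a function of $(X,\theta)$.

Let $\mathcal G$ be the $\sigma$-field generated by $W,\theta,X$ and $q_1,\dots,q_{K_2}$. Given $\mathcal G$, the law of $(\hat\theta_K,S')$ depends only on $(X,\theta)$. The vector $S'$ is conditionally centered, and $\Xi-S'$ is $\mathcal G$-measurable. Therefore
$$\mathbb E[\mathcal RS'^T\mid\mathcal G]=(A-J^{-1})J'.$$
The conditional linear regression of $\mathcal R$ on $S'$ is thus $(A-J^{-1})S'$. By Bessel's inequality,
$$\mathbb E[\|\mathcal R\|^2\mid\mathcal G]\ge cK\|A-J^{-1}\|_F^2 .$$
With (13), this gives $\mathbb E\|A-J^{-1}\|_F^2\lesssim\varepsilon n/K^2$.

Let $\bar A$ be the Frobenius projection of $A$ onto the symmetric matrices with spectrum in $[(c_4K)^{-1},(c_3K)^{-1}]$. This convex set contains $J^{-1}$. From $\bar A^{-1}-J=\bar A^{-1}(J^{-1}-\bar A)J$ we obtain
$$\mathbb E\|\bar A^{-1}-J\|_F^2\lesssim\varepsilon nK^2. \tag{14}$$

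**Part IV: Decoding.** Put $\hat W_{pp'}=\omega^{-1}\mathbf c_p^T(\bar A^{-1}-J^0)\mathbf c_{\nu+p'}$, again a function of $(X,\theta)$. By (9), (12), (14) and the bound on $E$,
$$\mathbb E\|\hat W-W\|_F^2\lesssim\varepsilon nd^2Q^2\lesssim c_*\nu d .$$
Fix $c_*$ so that the left side is at most $\nu d/128$.

Call one row of one block of $W$ a *slot*. There are $\nu d$ slots, each with $gQ$ possible values. Round $\hat W$ to integers. A wrongly decoded slot contributes at least $1/4$ to $\|\hat W-W\|_F^2$, so the average error probability per slot is at most $1/32$.

The binary entropy of $1/32$ is below $0.21$. Fano's inequality for each slot, concavity and $gQ\ge2$ give
$$\mathsf H(W\mid X,\theta)\le\nu d\Big(0.21+\tfrac1{32}\log_2(gQ)\Big)\le\tfrac14\nu d\log_2(gQ).$$
The expected length of a prefix-free code is at least the entropy. Since $W$ and $\theta$ are independent, (10) shows that the memory is at least
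$$\mathsf H(X)\ge\mathsf I(W;X\mid\theta)=\mathsf H(W)-\mathsf H(W\mid X,\theta)\ge\tfrac14\nu d\log_2(gQ).$$

In the first case of Part I, $\nu d\gtrsim n/\varepsilon$ and $g\gtrsim n\varepsilon\gtrsim1$. In the second, $\nu d\gtrsim n^2$ and $Q\gtrsim(n\varepsilon)^{-1/2}\gtrsim1$. Since $gQ\ge2$, both cases give the stated bound. ∎

## 6 Example

Take a binary sensor with $C_1=0$ and $\sigma=1$. Then
$$\rho(x)=\frac{F'(x)^2}{F(x)(1-F(x))}=\frac2\pi\Big(1-\Big(1-\frac2\pi\Big)x^2+O(x^4)\Big),$$
and the coefficient of Lemma 5.3 is
$$\kappa(s)=-\frac1\pi\Big(1-\frac2\pi\Big)s^2+O(s^4).$$
Two tones played together therefore leave an entry in the information matrix that links their frequencies. With accurate measurements $\rho$ is constant and $\kappa\equiv0$. The phase-averaged matrix then records the power of each tone, but not which tones were paired.

Under the conditions of Corollary 4.1, the memory in bits is as follows.

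| Relative excess $\varepsilon$ | Accurate output | Binary output |
|---|---|---|
| small constant | $O(n\log n)$ | $\Theta(n\log n)$ |
| $n^{-1/2}$ | $O(n\log n)$ | $\Theta(n^{3/2}\log n)$ |
| $n^{-2}$ | $O(n\log n)$ | $\Theta(n^2\log n)$ |

## 7 Concluding remarks

For FIR systems with quantized outputs, memory and excess error are inversely proportional, up to logarithms, over the whole range from $n$ to $n^2$ stored numbers. The SIBID algorithm attains this trade-off without stationarity of the input.

Several questions remain open. A logarithmic gap is left near $\varepsilon=1/n$, and the dependence of the constants on $b$ and the sensor has not been optimized. Efficiency is measured here by the trace of the CR bound. Whether nearly linear memory can give the factor $1+\varepsilon$ for every linear functional of $\theta$ is not settled. The upper bound also uses independence between the input and the sketch, so feedback from the final estimate needs a separate analysis.
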